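# Frugal Selectivity Discovery: The Optimal Guarantee for Robust Query Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

A database system that cannot trust its selectivity estimates can discover the selectivities at run time, by executing plans under cost budgets. For a query with $D$ unknown selectivities, the best published guarantee is a total cost of $D^2+3D$ times that of the best plan, and the best lower bound is $D$. Whether the truth is linear or quadratic has been open since 2016. We determine the optimal deterministic ratio exactly for every $D$. It is given by a one-line recursion and equals $\frac12D^2+\frac12D\ln D+O(D)$. It is attained by a local search modeled on the cost-frugal hyperparameter optimizer FLOW², which needs polynomially many optimizer calls where earlier guarantees needed exponentially many. We also show that the optimal randomized ratio is $(\frac14+o(1))D^2$. When plan costs grow at most linearly in each selectivity, and selectivities are known up to a factor $Q$, the optimal ratio is $\Theta(D\min\{D,\log Q\})$.

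## 1 Introduction

A query optimizer chooses a plan from estimates of predicate selectivities, and wrong estimates can make the chosen plan orders of magnitude slower than the best one. *Selectivity discovery* (Dutt and Haritsa 2014, 2016) dispenses with estimates. It runs a sequence of plans under budgets and learns from which runs finish. Its attraction is a worst-case guarantee relative to an optimizer that knows the true selectivities (see the survey of Haritsa 2024).

The approach has two unresolved problems. The upper and lower bounds on the guarantee differ by a factor of about $D$, and the planning effort behind the guarantee is exponential in $D$. In this paper we resolve both.

### 1.1 Problem formulation

We use the spill model of Karthik et al. (2016, 2019). The unknown selectivities form a vector $x^*\in\mathcal X=\mathcal X_1\times\dots\times\mathcal X_D$, where each $\mathcal X_j\subset(0,1]$ is a finite grid or a closed interval. Let $x^0$ be the smallest point of $\mathcal X$, and let $Q=\max_j(\max\mathcal X_j/\min\mathcal X_j)$.

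There are finitely many plans. A plan $P$ has a cost $c_P(x)>0$ and evaluates the $D$ predicates in an order $\sigma_P$. The *spill* of $P$ on predicate $\sigma_P(i)$ is the part of $P$ needed to evaluate that predicate. Its cost $c_{P,i}(x)\le c_P(x)$ depends only on the coordinates $\sigma_P(1),\dots,\sigma_P(i)$. An *optimizer call* at $x$ returns $g(x)=\min_Pc_P(x)$ and a minimizing plan. We write $g^*=g(x^*)$.

An algorithm executes plans and spills, and pays for the time they run.

- A spill completes at time $c_{P,i}(x^*)$ and reveals $x^*_{\sigma_P(i)}$.
- A plan completes at time $c_P(x^*)$ and answers the query.
- An execution may be aborted. Its work is discarded, and it reveals only that its cost exceeds the time spent.

Let $G(\pi,x^*)$ be the total cost that algorithm $\pi$ pays until the query is answered, in expectation if $\pi$ is randomized. The goal is to minimize the *maximum sub-optimality*
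$$\mathrm{MSO}(\pi)=\sup_{x^*\in\mathcal X}G(\pi,x^*)/g(x^*).$$

Our lower bounds give the algorithm more power. It knows all cost functions and has unlimited computation. During an execution of $P$ it sees each $x^*_{\sigma_P(i)}$ at time $c_{P,i}(x^*)$, and it decides adaptively when to abort.

### 1.2 Contribution

Define
$$\varphi_k(u)=\frac{u^{k+1}}{(u-1)^k},\qquad u_D=D+1,\qquad u_{k-1}=\varphi_k(u_k)\quad(k=D,\dots,1),\qquad R_D=u_0. \tag{1}$$
For example, $R_1=4$ and $R_2=729/92$.

On the algorithmic side, we give a method, Scout, with $\mathrm{MSO}\le R_D$ on every grid with monotone costs. With $r$ grid values per predicate, it makes at most $rD(D+1)/2$ optimizer calls. If costs grow at most linearly in each selectivity, for instance if they are concave, the same method with longer steps has $\mathrm{MSO}=O(D\min\{D,\log Q\})$ for $Q\ge2$ (Theorem 1).

On the lower-bound side, no deterministic algorithm can guarantee less than $R_D$, even for affine costs (Theorem 2). The dependence on $Q$ is optimal up to a constant (Theorem 3). The leading term $D^2/2$ is already forced by an ordinary join query under a textbook cost model. Randomization improves that term by a factor of exactly two (Theorem 4 and Proposition 4).

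### 1.3 Related work

PlanBouquet (Dutt and Haritsa 2014, 2016) executes the optimal plans along iso-cost contours of geometrically increasing cost. It has the optimal deterministic MSO of 4 for $D=1$. For larger $D$, its guarantee depends on the number of plans on a contour.

SpillBound (Karthik et al. 2016, 2019) is the closest work. It guarantees $D^2+3D$, and its authors prove a lower bound of $D$ for deterministic algorithms of its class. Retuning the contour spacing in their analysis gives $D^2/2+O(D^{3/2})$, which leaves the gap intact. Their AlignedBound was designed to bridge the gap. It reaches $2D+2$ under an alignment property of the contours, but its general guarantee remains $D^2+3D$. FrugalSpillBound (Karthik et al. 2018) uses concavity to trade a larger MSO for less planning, and its bound on the number of optimizer calls is still exponential in $D$.

Our method takes its cost argument from FLOW² (Wu, Wang and Huang 2021), a direct search for hyperparameters whose evaluation cost varies over the search space. FLOW² starts at a cheap point and accepts a local move only after a successful comparison. Under a local monotonicity condition, no evaluation then costs much more than evaluating the optimum. The total cost is about the number of steps times that cost, and the cheap early steps form a geometric series when cost changes by a bounded ratio per step. That paper does not consider query processing.

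Cyclic schedules with exponentially growing budgets come from ray search and contract scheduling (Alpern and Gal 2003; Zilberstein, Charpillet and Chassaing 2003; López-Ortiz, Angelopoulos and Hamel 2014). The number $\varphi_k(k+1)$ is the optimal acceleration ratio for $k$ problems on one processor. The case $u=0$ of our Lemma 2 is essentially that known result, and its sorting step is standard there. Our problem chains $D$ such games, each inheriting the expenses of the previous ones.

## 2 Method

We first describe Scout and analyze its cost. We then show that it is optimal, and finally consider randomization. All proofs are in the appendices.

### 2.1 Scout

Fix a step factor $\beta\ge1$. For $t\in\mathcal X_j$, let
$$t^+=\inf\{t'\in\mathcal X_j:t'>\beta t\},\qquad \inf\emptyset=\infty .$$
Set $g(z)=\infty$ if $z$ has an infinite coordinate. The algorithm keeps a set $U$ of unknown predicates, an *incumbent* $x$, and a *scout* $z\ge x$. Running the *test* $T_j=(P,b)$ means executing the spill of $P$ on $j$ with budget $b$. When $|U|=1$, it means executing all of $P$ with that budget.

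**Algorithm 1: Scout**

```
 1  x ← x⁰;  U ← {1,…,D};  L ← g(x⁰);  u ← D+1
 2  for k = D, D−1, …, 1 do                          (stage k)
 3      a ← u/(u−1);  z ← x;  let j₁, j₂, … cycle through U
 4      for n = 1, 2, … do
 5          while g(z) ≤ L·aⁿ do                     (optimizer calls only)
 6              P ← optimal plan at z;  j ← first element of U in σ_P
 7              T_j ← (P, β·g(z));  z_j ← z_j⁺
 8          j ← jₙ
 9          if z_j > x_j then run T_j
10              if it completes: x_j ← x*_j;  U ← U∖{j};  go to line 12
11              else: x_j ← z_j
12      L ← L·a^max(n−k, 0);  u ← u·aᵏ
```

The test that completes in stage 1 answers the query.

**Insights about the frugality of Scout.** As in FLOW², the incumbent starts at a low-cost point and moves only when an evaluation justifies the move. Here an aborted test shows that a selectivity is larger than assumed. The incumbent therefore never passes $x^*$, and plans that are optimal near it are affordable.

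Testing every local move would be wasteful. The scout makes its moves on paper, and one test of its latest move in coordinate $j$ checks all its earlier moves in that coordinate. One pass through $U$ thus checks a path of any length. The growth rate $a$ of the budgets decreases from stage to stage, because earlier expenses make overshooting more costly relative to slow progress.

**Comparison with existing algorithms.** SpillBound chooses, for each predicate, an extreme point of an entire contour. Scout looks only at one monotone path per stage. A running lower bound on $x^*$ also appears in the enhancements of Dutt and Haritsa (2014), where it is used within precomputed contours.

### 2.2 Cost analysis of Scout

**Condition 1 (Monotonicity).** Each $c_P$ is nondecreasing in each coordinate.

**Condition 2 (Bounded cost growth).** Multiplying one coordinate by $\alpha\ge1$, within $\mathcal X$, multiplies each $c_P$ by at most $\alpha$.

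Condition 1 is the standing assumption of this literature. Condition 2 is the linear case of the growth assumption of Dutt, Narasayya and Chaudhuri (2017). It holds whenever costs are nonnegative and concave in each coordinate on $[0,1]$.

For all upper bounds we assume Condition 1 and one of two settings:

- $\beta=1$, and each $\mathcal X_j$ has at most $r$ points; or
- $\beta>1$, and Condition 2 holds.

Let $m$ be the largest number, over $j$, of finite terms in the sequence $x^0_j,(x^0_j)^+,((x^0_j)^+)^+,\dots$. Then $m\le r$ in the first setting and $m\le1+\log_\beta Q$ in the second.

**Proposition 1 (Bounded cost of every execution).** Scout terminates, and $x\le x^*$ and $L\le g^*$ hold throughout. Every execution costs at most $e\beta g^*$.

**Proposition 2 (Bounded number of steps).** Scout makes at most $Dm$ executions and at most $mD(D+1)/2$ optimizer calls.

**Theorem 1 (Total cost of Scout).** $\mathrm{MSO}(\text{Scout})\le\beta\min\{R_D,\ eDm\}$.

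**Proof idea.** Once the budget level reaches $g^*$, the scout has passed $x^*$ in some coordinate. That coordinate is polled within $k$ iterations, and its test completes. Multiplying the resulting cost per execution by the number of executions gives the second bound. For the first, $a$ is chosen so that all previous expenses, at most $\beta uL$, are covered by the missing initial part $\beta L\sum_{i\le0}a^i$ of the current geometric series.

**Proposition 3 (Size of $R_D$).** $R_D\le(D+1)^2$, and $R_D=\frac12D^2+\frac12D\ln D+O(D)$.

In particular, $R_D<D^2+3D$ for every $D\ge2$.

**Remark 1.** No grid is needed under Condition 2. For $Q\ge2$ and $0<\epsilon\le1$, the choice $\beta=1+\epsilon$ gives $\mathrm{MSO}\le(1+\epsilon)R_D$ with $O(D^2\epsilon^{-1}\log Q)$ optimizer calls. The choice $\beta=2$ gives $\mathrm{MSO}=O(D\min\{D,\log Q\})$.

### 2.3 Optimality of Scout

**Theorem 2 (Exact lower bound).** For every $D\ge1$ and $R<R_D$, there is an instance on a finite grid on which every deterministic algorithm has $\mathrm{MSO}>R$. Its costs are affine with nonnegative coefficients, so they satisfy Conditions 1 and 2.

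Theorems 1 and 2 show that $R_D$ is the optimal deterministic guarantee. They also show that concavity alone cannot improve it.

**Proof idea.** The predicates can be learned only in a hidden order, and each requires a plan whose start-up cost reaches a hidden level. Learning one predicate makes all failed attempts on the others useless. With $k$ predicates left and expenses equal to $u$ times the current level, an adversary can force the ratio up to nearly $\varphi_k(u)$.

The instance of Theorem 2 uses a very wide range of selectivities. The next theorem covers every range.

**Theorem 3 (Lower bound for bounded uncertainty).** Let $D\ge2$, $Q\ge2$ and $h=\min\{\lfloor D/2\rfloor,\lfloor\log_2Q\rfloor\}$. There is an instance satisfying Conditions 1 and 2, with all selectivities in $[1/Q,1]$, on which every randomized algorithm has $\mathrm{MSO}\ge Dh/1104$.

With Remark 1, the optimal MSO under Conditions 1 and 2 is $\Theta(D\min\{D,\log Q\})$.

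Both theorems use plan sets built for the purpose. The quadratic barrier also holds in the *textbook join model*. There, the plans are all binary join trees, evaluated bottom-up, and an operator reveals its output size when it completes. The cost is the number of rows scanned plus the sizes of the join results. A join result has size equal to the product of its base table sizes and the selectivities of its predicates.

**Theorem 4 (Lower bound for a join query).** For every $D\ge2$ and $\epsilon>0$, there is a query on $D+1$ tables with $D$ unknown selectivities for which, in the textbook join model:

- every deterministic algorithm has $\mathrm{MSO}\ge\big(1+\frac{D(D-1)}2\big)/(1+\epsilon)$;
- every randomized algorithm has $\mathrm{MSO}\ge\big(1+\frac{D(D-1)}4\big)/(1+\epsilon)$.

### 2.4 A randomized adjustment

Dutt and Haritsa (2016) randomize the order of the plans on a contour. The same device applies to Scout.

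Let $A=D(D+3)/4$ and $\rho=1+\sqrt{D/A}$. Keep one budget level $y$, initially $g(x^0)$, and proceed in rounds. In each round, advance the scout as in lines 5–7 until $g(z)>y$. Then apply lines 9–11 to the elements of $U$ in a fresh uniformly random order. At the first completion, start the next stage with $z=x$ and the same $y$. If nothing completes, multiply $y$ by $\rho$.

**Proposition 4.** This variant has $\mathrm{MSO}\le\beta(\sqrt A+\sqrt D)^2=\beta\big(D^2/4+O(D^{3/2})\big)$.

For $\beta=1$, this matches the leading term of Theorem 4.

### 2.5 Discussions

**(1) No preprocessing.** Scout builds no contours and makes all its optimizer calls at run time, so it applies to ad hoc queries.

**(2) Scope.** Like the earlier bounds, ours assume an exact cost model. The lower bounds do not cover sampling, extrapolation from partial output, or reuse of intermediate results across executions.

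**(3) The linear regime.** The bound $eDm$ improves on $R_D$ only when $m$ is small compared with $D$. This happens when there are many predicates, each known up to a moderate factor.

## 3 Numerical Comparison

The table evaluates the guarantees, with $R_D$ rounded. The last two rows assume $r=100$ and $\beta=1$. We report no system experiments.

| $D$ | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| Previous lower bound | 2 | 3 | 4 | 6 | 10 |
| SpillBound guarantee | 10 | 18 | 28 | 54 | 130 |
| **Optimal guarantee $R_D$** | **7.92** | **12.94** | **19.04** | **34.45** | **77.89** |
| Grid points | $10^4$ | $10^6$ | $10^8$ | $10^{12}$ | $10^{20}$ |
| Optimizer calls of Scout, at most | 300 | 600 | 1000 | 2100 | 5500 |

## 4 Conclusion and Future Work

The worst-case price of selectivity discovery is quadratic in $D$, and a frugal local search attains its exact deterministic value with polynomial planning. Several questions remain. The randomized optimum is known only to leading order. The instance of Theorem 3 is not concave, so concavity may permit a better dependence on $Q$. The query of Theorem 4 is a clique, and sparse join graphs may permit better guarantees.

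## References

Alpern, S.; and Gal, S. 2003. *The Theory of Search Games and Rendezvous*. Kluwer.

Dutt, A.; and Haritsa, J. R. 2014. Plan bouquets: query processing without selectivity estimation. *SIGMOD*.

Dutt, A.; and Haritsa, J. R. 2016. Plan bouquets: a fragrant approach to robust query processing. *ACM TODS* 41(2).

Dutt, A.; Narasayya, V.; and Chaudhuri, S. 2017. Leveraging re-costing for online optimization of parameterized queries with guarantees. *SIGMOD*.

Haritsa, J. R. 2024. Robust query processing: a survey. *Foundations and Trends in Databases* 15(1): 1–114.

Karthik, S.; Haritsa, J. R.; Kenkre, S.; and Pandit, V. 2016. Platform-independent robust query processing. *ICDE*.

Karthik, S.; Haritsa, J. R.; Kenkre, S.; and Pandit, V. 2018. A concave path to low-overhead robust query processing. *PVLDB* 11(13): 2183–2195.

Karthik, S.; Haritsa, J. R.; Kenkre, S.; Pandit, V.; and Krishnan, L. 2019. Platform-independent robust query processing. *IEEE TKDE* 31(1). Also IISc Database Systems Lab report TR-2016-02.

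López-Ortiz, A.; Angelopoulos, S.; and Hamel, A. M. 2014. Optimal scheduling of contract algorithms for anytime problem-solving. *JAIR* 51.

Wu, Q.; Wang, C.; and Huang, S. 2021. Frugal optimization for cost-related hyperparameters. *AAAI*. arXiv:2005.01571.

Zilberstein, S.; Charpillet, F.; and Chassaing, P. 2003. Optimal sequencing of contract algorithms. *Annals of Mathematics and Artificial Intelligence* 39.

## A More Details about Cost Analysis

### A.1 Technical lemma

For $\beta=1$, the following is the half-space pruning property of Karthik et al. (2016).

**Lemma 1.** Let $z\in\mathcal X$ agree with $x^*$ outside $U$. Let $P$ be optimal at $z$, and let $j$ be the first element of $U$ in $\sigma_P$. If $x^*_j<z_j^+$, then the test $T_j=(P,\beta g(z))$ completes.

*Proof.* By the definition of $z_j^+$, we have $x^*_j\le\beta z_j$. Let $z'$ be $z$ with coordinate $j$ replaced by $x^*_j$. Then $c_P(z')\le\beta c_P(z)=\beta g(z)$. This follows from Condition 1 if $x^*_j\le z_j$. Otherwise $\beta>1$, and it follows from Condition 2.

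Write $j=\sigma_P(i)$. The points $z'$ and $x^*$ agree on $\sigma_P(1),\dots,\sigma_P(i)$, so $c_{P,i}(x^*)=c_{P,i}(z')\le c_P(z')$. If $|U|=1$, then $z'=x^*$, and the whole plan fits in the budget. ∎

### A.2 Proofs of Propositions 1–4 and Theorem 1

*Proof of Proposition 1.* Suppose that stage $k$ starts with $x\le x^*$, with $x=x^*$ outside $U$, and with $L\le g^*$. This holds for $k=D$ by Condition 1. Line 12 replaces $u$ by $\varphi_k(u)$, so in stage $k$ we have $u=u_k\ge k+1$. Hence $1<a\le1+1/k$. The while loop always ends, since a coordinate becomes infinite after at most $m$ moves.

If $z_j>x_j$, then $T_j$ was recorded at the latest move of $z_j$ in this stage. By Lemma 1, it completes whenever $x^*_j$ is less than the current $z_j$. Line 11 therefore preserves $x\le x^*$.

Suppose $La^n\ge g^*$. After the while loop of iteration $n$ we have $g(z)>g^*$. By Condition 1, some $j\in U$ has $z_j>x^*_j\ge x_j$. This remains true as the scout moves on, so $T_j$ completes when $j$ is next polled. The stage thus ends by iteration $n+k-1$.

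Now let $n$ be the last iteration of the stage, and let $L'=La^{\max(n-k,0)}$. If $n\le k$, then $L'=L\le g^*$. If $n>k$, then $L'<g^*$, since otherwise the stage would have ended by iteration $n-1$. The hypotheses therefore hold for the next stage. Every budget in this stage is at most
$$\beta La^n\le\beta a^kL'\le e\beta g^*. \qquad∎$$

*Proof of Proposition 2.* While $j\in U$, both $x_j$ and $z_j$ lie in the sequence that defines $m$. Each aborted test on $j$ moves $x_j$ to a later finite term. So $j$ has at most $m-1$ aborted tests and one completed test.

In stage $k$, the scout visits at most $k(m-1)+1\le km$ finite points, and each needs one optimizer call. Summing over $k$ gives the claim. ∎

*Proof of Theorem 1.* Propositions 1 and 2 give the bound $e\beta Dm$.

For the other bound, we show that the total cost is at most $\beta uL$ at every stage boundary. This holds initially. Suppose it holds before stage $k$, and that this stage takes $n$ iterations. Iteration $i$ costs at most $\beta La^i$, and $a/(a-1)=u$. The total after the stage is therefore at most
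$$\beta L\Big(u+\sum_{i=1}^na^i\Big)=\beta uLa^n\le\beta(ua^k)L'.$$
This is the claim for the updated $u$ and $L$. At the end, $u=R_D$ and $L\le g^*$. ∎

*Proof of Proposition 3.* For $u\ge k+1$, the binomial series gives
$$\varphi_k(u)-u=k+\frac{k(k+1)}{2u}+E_k(u),\qquad 0\le E_k(u)=\sum_{i\ge3}\binom{k+i-1}{i}u^{1-i}\le\frac{e(k+1)^3}{u^2}. \tag{2}$$
The last step uses $\sum_{i\ge0}\binom{k+i-1}{i}(k+1)^{-i}=(1+1/k)^k\le e$.

The series shows that $\varphi_k(u)-u$ decreases in $u$. It is therefore at most $(k+1)\big((1+1/k)^k-1\big)$, which is at most $2k$. This last inequality is checked directly for $k\le6$, and follows from $(e-1)(k+1)\le2k$ for $k\ge7$. Hence $R_D\le D+1+D(D+1)=(D+1)^2$.

Put $t=D-k$. By (2), $u_k\ge D+1+\sum_{i=k+1}^Di\ge(t+1)(k+1)$. Substituting this into (2) gives
$$u_{k-1}-u_k\le k+\frac D{2(t+1)}+\frac{e(D+1)}{(t+1)^2}.$$
Summing yields $R_D\le\frac12D^2+\frac12D\ln D+O(D)$. The partial sums yield $u_k\le D(t+c\ln(t+2))$ for an absolute constant $c$. By (2) again, and since $k^2\ge D(D-2t)$,
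$$u_{k-1}-u_k\ge k+\frac{D-2t}{2(t+c\ln(t+2))}.$$
Since $\sum_{t=0}^{D-1}1/(t+c\ln(t+2))=\ln D+O(1)$, summing gives the matching lower bound. ∎

*Proof of Proposition 4.* As in Proposition 1, $x\le x^*$ is maintained, and every round with $y\ge g^*$ has a completion. Hence $y\le\rho g^*$ always.

The rounds without a completion have distinct levels in a geometric progression, all below $g^*$. Together they cost at most $\beta Dg^*\rho/(\rho-1)$.

In any round, the set of tests that would complete is fixed before the order is drawn. The last round of stage $k$ therefore runs at most $(k+1)/2$ tests in expectation, each costing at most $\beta\rho g^*$. Since $\sum_{k=1}^D(k+1)/2=A$, the MSO is at most
$$\beta\Big(\rho A+\frac{D\rho}{\rho-1}\Big)=\beta(\sqrt A+\sqrt D)^2. \qquad∎$$

## B More Details about the Lower Bounds

### B.1 Technical lemma

Fix $k\ge1$, $u\in\{0\}\cup[k+1,\infty)$ and $V\ge1$. For a sequence of pairs $(j_n,y_n)\in[k]\times[1,\infty)$, define
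$$S_n=u+\sum_{i\le n}y_i,\qquad \ell_n=\min_{j\in[k]}\ \max\big(\{1\}\cup\{y_i:i\le n,\ j_i=j\}\big).$$
Call the sequence *good* if $S_n\le V\ell_{n-1}$ for all its indices $n$. Since $\ell_0=1$ and $\ell_n\le\max(\ell_{n-1},y_n)$, a good sequence satisfies
$$y_n\le V^n,\qquad \ell_n\le V^n. \tag{3}$$

**Lemma 2.** If $V<\varphi_k(\max\{u,k+1\})$, there is an $H=H(k,u,V)$ such that every good sequence has length less than $H$.

*Proof.* Suppose there are arbitrarily long good sequences. By (3) and a diagonal argument, there is an infinite good sequence, because the defining inequalities are closed conditions. In it, $S_n\ge n$ forces $\ell_n\to\infty$.

Delete every term with $y_n\le\ell_{n-1}$. This changes none of the inner maxima and only lowers the sums. We obtain an infinite good sequence with $y_n>\ell_{n-1}$ for all $n$. Its values tend to infinity, so they can be sorted as $w_1\le w_2\le\cdots$. Put $w_0=1$ and $W_i=u+w_1+\dots+w_i$.

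Given $i\ge0$, let $n$ be the first index with $\ell_n>w_i$. All terms after the $n$-th exceed $w_i$. So the first $n$ terms include at least $i$ terms that are at most $w_i$. They also include $k$ terms that exceed $w_i$. Thus $n\ge i+k$, and
$$W_{i+k}\le S_n\le V\ell_{n-1}\le Vw_i. \tag{4}$$

Let $\rho_i=W_i/(W_i-w_i)$, for $i\ge0$ if $u>0$ and for $i\ge2$ if $u=0$. Dividing (4) by $W_i$ gives
$$\rho_{i+1}\cdots\rho_{i+k}\le V(1-1/\rho_i).$$
For $\rho=\inf_i\rho_i\ge1$, it follows that $\rho^k\le V(1-1/\rho)$. Hence $\rho>1$ and $V\ge\psi(\rho)$, where $\psi(s)=s^{k+1}/(s-1)$.

The function $\psi$ decreases on $(1,1+1/k]$ and increases afterwards, and $\psi(v/(v-1))=\varphi_k(v)$. If $u=0$, we get $V\ge\varphi_k(k+1)$. If $u\ge k+1$, then $\rho\le\rho_0=u/(u-1)\le1+1/k$, and we get $V\ge\varphi_k(u)$. Both contradict the hypothesis. ∎

### B.2 Proof of Theorem 2

**Constants.** We may assume $R\ge1$. Set $v_D=0$. By continuity of the recursion (1), we can choose $v_{D-1},\dots,v_0\ge D+1$ and $\eta>0$ such that
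$$V_k:=(1+\eta)v_{k-1}<\varphi_k(\max\{v_k,k+1\})\quad(1\le k\le D),\qquad v_0>(1+\eta)R.$$
Let
$$H_k=H(k,v_k,V_k),\qquad B=\prod_{k=1}^D\big((1+\eta)V_k^{H_k}\big),\qquad Z=R(B+\eta).$$
Let $\Gamma\subset[1,B]$ be a finite set with more than $Z$ points in every subinterval of length $\eta$.

**The instance.** A *label* is a nondecreasing sequence $(b_1,\dots,b_i)$ over $\Gamma$ with $1\le i\le D$. Order the labels lexicographically by the key
$$(i,-b_1,\dots,-b_{i-1},b_i).$$
Give them increasing values $\theta(\cdot)\in(0,1]$, with consecutive ratios greater than $DZ/\eta$. Each $\mathcal X_j$ is the set of these values.

For each permutation $\sigma$ and each label $b$ of length $D$, there is a plan $P=(\sigma,b)$ with order $\sigma$ and costs
$$c_{P,i}(x)=b_D+\frac\eta D\sum_{t\le i}\frac{x_{\sigma(t)}}{\theta(b_1,\dots,b_t)},\qquad c_P=c_{P,D}.$$

A *target* is a pair $(\tau,b^*)$ of the same kind. It stands for the point with $x^*_{\tau(t)}=\theta(b^*_1,\dots,b^*_t)$ for all $t$. The plan $(\tau,b^*)$ shows that $g^*\le b^*_D+\eta$.

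Suppose that a deterministic algorithm has $\mathrm{MSO}\le R$. It then spends at most $Z$ on every target.

**What an execution reveals.** Say that $(\sigma,b)$ *passes* position $i$ if $x^*_{\sigma(t)}\le\theta(b_1,\dots,b_t)$ for all $t\le i$. Otherwise $c_{P,i}(x^*)>Z$, so this position never completes. We claim that the plan passes $i$ exactly when
$$\sigma(t)=\tau(t)\ \ (t\le i),\qquad b_t=b^*_t\ \ (t<i),\qquad b_i\ge b^*_i. \tag{5}$$

To see this by induction, suppose the plan passes $i-1$. If $\sigma(i)\ne\tau(i)$, then $x^*_{\sigma(i)}$ has a label longer than $i$, and position $i$ fails. If $\sigma(i)=\tau(i)$ and $b_{i-1}>b^*_{i-1}$, it fails because of the minus sign in the key. In the remaining case, it passes exactly when $b_i\ge b^*_i$.

An execution aborted before time $b_D$ reveals nothing. Call every other execution a *trial*. A trial costs at least $b_D\ge1$, so a run has at most $Z$ trials. What is observed in a trial is determined by its plan, the positions it passes, and the selectivities at those positions.

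**The adversary.** Put $b^*_0=1$. For $i=0,\dots,D$, we fix the first $i$ entries of $\tau$ and $b^*$ so that the following hold.

1. On all targets with these entries, the run is the same through the first trial that passes $i$. If $i<D$, that trial does not pass $i+1$.
2. This part of the run costs at least $v_{D-i}b^*_i$.
3. $b^*_i\le\prod_{k>D-i}\big((1+\eta)V_k^{H_k}\big)$.

For $i=0$, this part of the run is empty, and the statements hold. Assume them for some $i<D$, and put $k=D-i$.

Call a subsequent trial *relevant* if its plan agrees with $(\tau,b^*)$ in the first $i$ entries. By (5), only relevant trials can pass $i+1$. Associate with a relevant trial the pair
$$(j,y)=(\sigma(i+1),\ b_{i+1}/b^*_i).$$
Here $j$ is one of the $k$ remaining predicates and $y\ge1$. The trial costs at least $yb^*_i$. We apply the notation of B.1 to these pairs, with $u=v_k$ and $V=V_k$.

Continue the run as though no trial passes $i+1$. The fixed entries then determine all observations. Suppose the first $n-1$ relevant trials form a good sequence. By Lemma 2 and (3), $\ell_{n-1}\le V_k^{H_k}$. So the interval
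$$J=\big(\ell_{n-1}b^*_i,\ (1+\eta)\ell_{n-1}b^*_i\big]$$
lies in $[1,B]$, and it contains more than $Z$ points of $\Gamma$.

Let $j$ attain the minimum in $\ell_{n-1}$. By (5), the run so far is the true run on every target with the fixed entries, $\tau(i+1)=j$ and $b^*_{i+1}\in J\cap\Gamma$. The algorithm must answer the query on these targets, so it makes an $n$-th relevant trial. By Lemma 2, we eventually reach a first $n$ with $S_n>V_k\ell_{n-1}$. Keep this $n$ and the corresponding $J$ and $j$, and set $\tau(i+1)=j$.

Consider the complete run on one such target with $b^*_{i+1}=\max(J\cap\Gamma)$. It has at most $Z$ trials. Hence some $\gamma\in J\cap\Gamma$ is not the entry $b_{i+1}$ of any of them. We fix $b^*_{i+1}=\gamma$.

On every target with the $i+1$ entries now fixed, the run follows the run just considered up to the first relevant trial with $\sigma(i+1)=j$ and $b_{i+1}\ge\gamma$. This is the first trial to pass $i+1$. It has $b_{i+1}\ne\gamma$, so by (5) it passes no further position. This proves statement 1.

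That trial is no earlier than the $n$-th relevant one. The cost through it is therefore at least
$$b^*_iS_n>V_k\ell_{n-1}b^*_i\ge v_{k-1}\gamma.$$
This proves statement 2. Statement 3 follows from $\gamma\in J$.

At $i=D$, the algorithm has spent at least $v_0b^*_D>R(1+\eta)b^*_D\ge Rg^*$. This contradicts $\mathrm{MSO}\le R$. ∎

### B.3 Proof of Theorem 3

**The instance.** Let $q=\lfloor D/(2h)\rfloor$, so that $q\ge D/(4h)$. Give position $t$ the level $\lambda(t)=\min\{\lceil t/q\rceil,h+1\}$. The possible selectivities are $\theta_l=2^{l-h-1}$ for $1\le l\le h+1$. There is one plan for each permutation $\sigma$, with
$$c_{\sigma,i}(x)=\prod_{t\le i}\max\{1,\ x_{\sigma(t)}/\theta_{\lambda(t)}\},\qquad c_\sigma=c_{\sigma,D}.$$
Conditions 1 and 2 hold.

Draw a uniform permutation $\tau$, and give predicate $\tau(t)$ the level $\lambda(t)$ and the selectivity $\theta_{\lambda(t)}$. Then $g^*=1$. Call the predicates of level $h+1$ *decoys*. There are at least $D/2$ of them. It suffices to bound the expected cost of a deterministic algorithm on this distribution.

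**Reduction to probes.** All observations occur at times that are powers of two. An execution with adaptive aborting can thus be simulated by executions with fixed budgets $1,2,4,\dots$, whose sum is at most twice its cost.

An execution with budget $2^p$ examines its positions in order. Suppose it reaches position $t$ with accumulated cost $2^s$, where $s\le p$. It then *probes* predicate $\sigma(t)$ with *threshold* $\lambda(t)+p-s$. If the predicate's level is at most the threshold, the level is revealed and the execution continues. Otherwise the execution stops.

Call level $i$ *open* while fewer than $\lceil q/2\rceil$ of its predicates have been revealed. A probe *counts for* a level $i\le\lceil h/2\rceil$ if it probes a decoy with threshold at least $i$ while $i$ is open.

**Many probes count for each level.** Fix $i\le\lceil h/2\rceil$. Condition on the identities and levels of all predicates whose level is neither $i$ nor $h+1$. Among the remaining predicates, those of level $i$ form a uniform $q$-subset.

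Probing a remaining predicate with threshold below $i$ reveals nothing. The first probe of it with threshold at least $i$ reveals its type. These first probes therefore sample the types without replacement. Every predicate receives one before the query is answered. The expected number of decoys drawn before the $\lceil q/2\rceil$-th predicate of level $i$ is at least
$$\frac D2\cdot\frac{\lceil q/2\rceil}{q+1}\ge\frac D6.$$
Summing over $i$, the expected number of counted (probe, level) pairs is at least $Dh/12$.

**Each execution contributes few pairs.** Consider an execution with budget $2^p$, and a probe at position $t$ that counts for level $i$. The threshold gives $i\le\lambda(t)+p$.

Since $i$ is open, at least $q'=\lfloor q/2\rfloor+1$ predicates of level $i$ are absent from the first $t-1$ positions. For each $l$ with $i\le l<\lambda(t)$, the first $ql$ positions therefore hold at least $q'$ predicates of level greater than $l$. The accumulated exponent is
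$$s=\sum_l\#\{t'<t:\ \lambda(t')\le l<\text{level of }\sigma(t')\}.$$
It follows that
$$p\ge q'(\lambda(t)-i). \tag{6}$$
Thus $|i-\lambda(t)|\le p$, and a probe counts for at most $2p+1$ levels.

Passing a decoy at a position of level at most $h$ increases $s$. So at most $p+1$ decoys are probed at such positions. If a probe at a position of level $h+1$ counts, then (6) gives $p\ge qh/4\ge D/16$. So at most $16p$ probes of this kind count. The execution thus contributes at most
$$(17p+1)(2p+1)\le46\cdot2^p$$
pairs.

The expected sum of budgets is therefore at least $Dh/552$. The expected cost of the original algorithm is at least half of that. ∎

### B.4 Proof of Theorem 4

Let $K=\lceil2D/\epsilon\rceil$, $M=D^2K$, $N=M^D$ and $W=KN$. The query joins tables $F,A_1,\dots,A_D$.

- Table $F$ has $W$ rows. A known filter, applied during its scan, leaves $N$ of them.
- Each $A_j$ has $N$ rows.
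- Each pair $A_i,A_j$ has a join predicate of known selectivity $1/M$.
- The predicate between $F$ and $A_j$ has unknown selectivity $x_j\in\{M^{t-1}/N:1\le t\le D\}$.

For a hidden permutation $\tau$, set $x^*_{\tau(t)}=M^{t-1}/N$.

Call a join *large* if its result has at least $MN=D^2W$ rows. A join of $p\ge2$ tables without $F$ has $N(NM^{-p/2})^{p-1}$ rows, so it is large. The join of $F$ with $\{A_j:j\in S\}$, where $|S|=p$, has
$$N\cdot M^{\sum_{j\in S}(\tau^{-1}(j)-1)-p(p-1)/2}$$
rows. This equals $N$ if $S=\{\tau(1),\dots,\tau(p)\}$, and otherwise the join is large. Joining in the order $\tau$ shows that $g^*\le W+2DN\le(1+\epsilon)W$.

First suppose that the algorithm never completes a large join. Joins without $F$ reveal nothing. Any join involving $F$ that it starts must combine $F\bowtie A_{\tau(1)}\bowtie\dots\bowtie A_{\tau(p)}$, for some $p\ge0$, with a single table $A_j$. This is a guess that $\tau(p+1)=j$, and it reveals at most whether the guess is right.

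An execution that makes a guess has paid $W$ to scan $F$, and it makes at most one wrong guess. The final execution makes none. The number of scans is therefore at least one more than the number of wrong guesses.

With $k$ candidates left for the next entry of $\tau$, an adversary can force a deterministic algorithm to make $k-1$ wrong guesses. For uniform $\tau$, any algorithm makes at least $(k-1)/2$ wrong guesses in expectation. Summing over $k$ gives at least $1+D(D-1)/2$ scans in the first case, and at least $1+D(D-1)/4$ expected scans in the second.

Finally, suppose that the algorithm may complete a large join, paying at least $D^2W$ for it. Modify it to abort the first such join just before completion and finish by exhaustive guessing. This needs at most $1+D(D-1)/2\le D^2$ further scans. The modified algorithm never completes a large join, and $W$ times its number of scans is at most the cost of the original algorithm. Dividing the bounds on the scan cost by $g^*\le(1+\epsilon)W$ proves the theorem. ∎
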